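# Quasi-Polynomial Algorithms for Sum-Rate/CRB Beamforming in Line-of-Sight ISAC Systems with Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study transmit beamforming that trades the multi-user sum rate against the Cramér–Rao bound (CRB) of an extended target under a total power budget. The known global algorithm has an iteration bound exponential in the number of users. We give quasi-polynomial algorithms for a uniform linear array with one far-field path per user, allowing arbitrary directions, gains, and numbers of users and antennas. Running times are measured in a parameter $n$, essentially the product of the numbers of users and antennas, the peak signal-to-noise ratio, the sensing parameter, and $1/\epsilon$. Firstly, for the sum rate alone, or combined with the log-determinant CRB, a tree search with a provably safe pruning rule reaches the global optimum within absolute error $\epsilon$. It takes time $n^{O(\log^2 n)}$ and $n^{O(\log^4 n)}$, respectively. Secondly, for the trace CRB, every point of the trade-off boundary is reached in time $\exp((\epsilon^{-1}\log n)^{O(1)})$, up to a factor $1+\epsilon$ in the CRB and $\epsilon$ nats per occupied beamwidth in the sum rate. Thirdly, with two paths per user, maximizing the sum rate within error $\epsilon$ is NP-hard even when $n$ is polynomially bounded.

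## I. Introduction

Integrated sensing and communication (ISAC) uses one transmitted signal both to serve users and to probe the environment. The two tasks favor different beamformers. Estimating an extended target calls for an isotropic signal, whereas a high sum rate calls for beams that suppress interference. Locating the boundary of this trade-off requires solving a nonconvex problem globally.

Wu, Wang, Liu, and Liu [1] formulated this problem and gave a branch and bound (B&B) algorithm for it. With $K$ users and peak signal-to-noise ratio (SNR) $\Gamma$, their bound for absolute error $\epsilon$ is about $(2K\Gamma/\epsilon)^K$ iterations. They showed that the problem is convex for mutually orthogonal channels. For general channels, they accelerated the search by a learned pruning policy, which has no worst-case guarantee. This raises a question: is there a standard channel model on which all but a subexponential number of nodes can provably be pruned?

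We answer this question for line-of-sight (LoS) channels of a uniform linear array (ULA). These channels can be far from orthogonal. Nearby users are almost collinear, and the slowly decaying sidelobes couple distant users at high SNR. However, the coupling between two complementary angular sectors has polylogarithmic numerical rank. All decisions made for one sector can therefore be summarized by a few numbers.

### A. Related Works

**Global solution for the sum rate and the CRB.** CRB minimization under fixed signal-to-interference-plus-noise ratio (SINR) targets has a convex reformulation [2]. The recent work [3] reduces its dimension, which makes the convex subproblems cheaper but leaves the exponential search of [1] in place. Trace and determinant CRBs are both studied in [4] for a single link. Sum-rate maximization (SRM) is NP-hard in interference channels [5].

**Beamforming for LoS channels.** Multicast beamforming with SINR constraints becomes polynomially solvable for far-field ULA channels, because its semidefinite relaxation is tight [6]. That mechanism does not address SRM, whose difficulty lies in choosing the SINRs. We know of no earlier subexponential global algorithm for SRM on LoS channels when the numbers of users and antennas both grow.

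**Techniques used here.** We use the weighted mean-square error reformulation [7], [8], with the power constraint absorbed into the noise as in [9]. Low-rank separation of the Cauchy kernel underlies the fast multipole method [10] and superfast Toeplitz solvers [11]. Merging nearby states of a dynamic program goes back to [12]. The closest algorithmic precedent that we know is [13], which rounds matrix-valued states for Gaussian subset selection on graphs of bounded treewidth. Our interaction graph is in general complete.

### B. Our Contributions

- We give a global algorithm for SRM, with or without a log-determinant CRB term, whose complexity is governed by the *cut rank* of the channels (Theorem 1). Orthogonal channels have cut rank zero. For LoS ULA channels, the algorithm has the same absolute error guarantee as the B&B algorithm in [1], with a polylogarithmic exponent in place of $K$.
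- For the trace CRB of [1] and LoS ULA channels, we give a quasi-polynomial approximation scheme for the whole trade-off boundary (Theorem 2). Its guarantee is weaker than absolute $\epsilon$-optimality. If the users' SNRs under isotropic transmission are bounded below by a positive constant, it has relative error $\epsilon$ in both metrics.
- We show that SRM with two paths per user is strongly NP-hard (Theorem 3). Thus the number of paths cannot be increased in Theorem 1 without another restriction, unless NP has quasi-polynomial algorithms.

These are worst-case complexity results. The constants are large, and we make no claim about speed on small systems.

### C. Organization and Notations

Section II formulates the problems, and Section III derives their structure. Sections IV and V present the algorithms. Section VI treats two-path channels, and Section VII concludes. The longer proofs are in the appendices.

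*Notations:* We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius, and nuclear norms. Logarithms are natural, and $[K]=\{1,\dots,K\}$.

## II. System Model and Problem Formulation

### A. System Model

As in [1], a base station with $N$ transmit antennas serves $K$ single-antenna users and senses an extended target. A *design* is a matrix $\mathbf W=[\mathbf w_1,\dots,\mathbf w_K,\mathbf W_A]$ of data beams and sensing beams. Its covariance is $\mathbf R=\mathbf W\mathbf W^H$. Only $\mathbf W_A\mathbf W_A^H$ matters, so any number of sensing beams can be reduced to $N$.

We scale the channels $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ so that the power budget and the noise variance equal one, and put $\Gamma=\max_k\|\mathbf h_k\|^2$. Throughout, *LoS channels* means
$$\mathbf h_k=g_k\mathbf a(\theta_k),\qquad \mathbf a(\theta)=N^{-1/2}\big(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(N-1)\theta}\big)^\top,$$
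with arbitrary $g_k\in\mathbb C$ and $0\le\theta_1\le\dots\le\theta_K<2\pi$.

### B. Problem Formulation

**Communication metric.** The interference, SINR, and sum rate are
$$I_k=\mathbf h_k^H\mathbf R\mathbf h_k-|\mathbf h_k^H\mathbf w_k|^2,\qquad \gamma_k=\frac{|\mathbf h_k^H\mathbf w_k|^2}{1+I_k},\qquad \mathcal R(\mathbf W)=\sum_{k}\log(1+\gamma_k).$$

**Sensing metric.** The CRB matrix of the target response is proportional to a direct sum of copies of $\mathbf R^{-1}$, up to transposition [2]. Its log-determinant gives the problem
$$\min_{\operatorname{Tr}\mathbf R\le1}\ \Phi(\mathbf W):=-\mathcal R(\mathbf W)+\rho\log\det\mathbf R^{-1},\tag{1}$$
where $\rho\ge0$. For $\rho=0$ the last term is omitted, and (1) is SRM. The trace gives the boundary
$$\mathcal R^*(T)=\max\{\mathcal R(\mathbf W):\operatorname{Tr}\mathbf R\le1,\ \operatorname{Tr}\mathbf R^{-1}\le T\},\qquad T\ge N^2,\tag{2}$$
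whose weighted form is the problem of [1]:
$$\min_{\operatorname{Tr}\mathbf R\le1}\ -\mathcal R(\mathbf W)+\rho\operatorname{Tr}\mathbf R^{-1}.\tag{3}$$

**Complexity measure.** Let $0<\epsilon<1$. For (1), put
$$n=4NK(1+\Gamma)(1+\rho)/\epsilon,\qquad \ell=\log n.$$
For (2), replace $1+\rho$ by $T$. Thus $n$ depends on the magnitudes of the parameters, not on their bit lengths. The iteration bound in [1] is $n^{O(K)}$.

*Polynomially bounded* means at most $n^c$ in absolute value, for an absolute constant $c$. *Polynomially small* means $n^{-c}$, with an absolute constant $c$ chosen as large as needed. Standard linear algebra, quadrature rules, and convex programs are evaluated to polynomially small error in time $n^{O(1)}$. We omit these errors from the notation.

## III. Theoretical Properties of the Channels and of Problem (1)

### A. The Cut Rank of LoS Channels

Let $\mathbf H_{\le k}$ consist of the first $k$ columns of $\mathbf H$, and $\mathbf H_{>k}$ of the rest.

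**Definition 1.** The matrix $\mathbf H$ has *$\delta$-cut rank* at most $r$ if, for every $k$, the matrix $\mathbf H_{\le k}^H\mathbf H_{>k}$ is within spectral distance $\delta$ of a matrix of rank at most $r$.

**Lemma 1.** Let $I$ be a closed arc of the circle, let $I'$ be the closure of its complement, and let $0<\delta\le1/2$. On $I\times I'$, the function $\mathbf a(\theta)^H\mathbf a(\varphi)$ is uniformly within $\delta$ of a sum of $O(\log^2(N/\delta))$ products of a function of $\theta$ and a function of $\varphi$. Consequently, for each fixed $c$, LoS channels have $n^{-c}$-cut rank $O(\ell^2)$.

*Proof:* See Appendix A. ∎

We also use the following consequence of $\|\mathbf a^{(j)}\|\le N^j$. On an arc of half-width $\pi w/N$, the Taylor polynomial $\hat{\mathbf a}$ of degree $j-1$ takes values in a space of dimension at most $j$, and
$$\|\mathbf a(\theta)-\hat{\mathbf a}(\theta)\|\le(\pi w)^j/j!.\tag{4}$$

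### B. A Reformulation with Two Scalars per User

For $x=(u_k,v_k)_{k\in[K]}$ with $u_k\ge0$ and $v_k\ge1$, define
$$\mathcal E(\mathbf W;x)=\sum_k\Big\{v_k\big[1-2u_k\operatorname{Re}(\mathbf h_k^H\mathbf w_k)+u_k^2(1+\mathbf h_k^H\mathbf R\mathbf h_k)\big]-\log v_k-1\Big\}.$$
The square bracket is at least $1/(1+\gamma_k)$. Hence, as in [7], [8],
$$-\mathcal R(\mathbf W)\le\mathcal E(\mathbf W;x)\quad\text{for every }\mathbf W.\tag{5}$$
Rotating the beams so that $\mathbf h_k^H\mathbf w_k\ge0$ changes neither metric. Equality in (5) then holds at $u_k=\mathbf h_k^H\mathbf w_k/(1+\mathbf h_k^H\mathbf R\mathbf h_k)$ and $v_k=1+\gamma_k$.

If $\operatorname{Tr}\mathbf R\le1$, this pair lies in $[0,1]\times[1,1+\Gamma]$, where $\mathcal E$ has polynomially bounded derivatives. Let $\mathcal X$ be a grid on this rectangle with polynomially small spacing. Every such rotated design then has some $x\in\mathcal X^K$ for which the gap in (5) is polynomially small.

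Put $\lambda_k=v_ku_k^2$ and, for $\mu>0$,
$$\alpha=\sum_k(v_k-\log v_k-1),\qquad \Lambda=\sum_k\lambda_k,\qquad \mathbf M=\mu\mathbf I+\sum_k\lambda_k\mathbf h_k\mathbf h_k^H,$$
$$\mathbf C=[u_1v_1\mathbf h_1,\dots,u_Kv_K\mathbf h_K,\mathbf 0_{N\times N}],\qquad \mathbf B=\mathbf C\mathbf C^H=\sum_kv_k\lambda_k\mathbf h_k\mathbf h_k^H.$$
Then
$$\mathcal E(\mathbf W;x)+\mu\operatorname{Tr}\mathbf R=\alpha+\Lambda+\operatorname{Tr}(\mathbf M\mathbf R)-2\operatorname{Re}\operatorname{Tr}(\mathbf C^H\mathbf W).\tag{6}$$
We eliminate the beams by an unconstrained minimization:
$$F_\mu(x)=\alpha-\rho N+\min_{\mathbf W}\big\{\operatorname{Tr}(\mathbf M\mathbf R)-2\operatorname{Re}\operatorname{Tr}(\mathbf C^H\mathbf W)-\rho\log\det\mathbf R\big\}.\tag{7}$$
Finally, let $D_t(x)=\log\det((\mathbf M+t\mathbf B)/\mu)$ and $\epsilon_0=n^{-2}\le\epsilon/16$.

**Proposition 1.** The following hold for arbitrary channels and $x\in\mathcal X^K$.

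(a) A minimizer $\mathbf W$ in (7) is obtained from a singular value decomposition of $\mathbf M^{-1/2}\mathbf C$. Let $\bar{\mathbf W}=\mathbf W/\|\mathbf W\|_F$, with $\bar{\mathbf W}=\mathbf 0$ if $\mathbf W=\mathbf 0$. If $\mu\ge\Lambda+\rho N$, then $\Phi(\bar{\mathbf W})\le F_\mu(x)$.

(b) There are polynomially bounded $t_j\ge0$ and $\omega_j$, and a constant $c_\mu$, all independent of $x$, such that
$$\hat F_\mu(x):=c_\mu+\alpha(x)+\sum_{j=0}^m\omega_jD_{t_j}(x)$$
satisfies $|F_\mu-\hat F_\mu|\le\epsilon_0$. Here $m=1$ if $\rho=0$, and $m=O(\ell^2)$ otherwise.

*Proof:* See Appendix B. ∎

## IV. Proposed Branch-and-Prune Algorithm

### A. A Signature for Log-Determinants

Each $D_t$ has the form
$$D(y)=\log\det\Big(\mathbf I+\sum_ky_k\mathbf h_k\mathbf h_k^H\Big),\qquad y_k=\lambda_k(1+tv_k)/\mu,$$
where $y_k$ depends only on the pair chosen for user $k$.

Suppose that $\mathbf H$ has $\delta$-cut rank at most $r\le K$. Let $\mathbf V_k$ contain the leading $\min\{r,K-k\}$ right singular vectors of $\mathbf H_{\le k}^H\mathbf H_{>k}$. For a prefix $(y_1,\dots,y_k)$, put
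$$\mathbf A=\mathbf I+\sum_{j\le k}y_j\mathbf h_j\mathbf h_j^H,\qquad \mathbf J=\mathbf H_{>k}^H\mathbf A^{-1}\mathbf H_{>k}.$$
The *signature* of the prefix is
$$\big(\log\det\mathbf A,\ \mathbf V_k^H\mathbf J\mathbf V_k\big).\tag{8}$$
It has at most $r^2+1$ real coordinates. We compare signatures in the maximum norm.

**Lemma 2.** Suppose that $y,y'\in[0,Y]^K$ agree after position $k$, and that their prefixes of length $k$ have signatures within $\eta$. Then
$$|D(y)-D(y')|\le\eta+2K^2Y(\eta+\delta\Gamma Y).$$

For LoS channels, $\mathbf A$ is Toeplitz, which further restricts the signatures.

**Lemma 3.** For LoS channels and polynomially bounded $Y$ and $1/\eta$, the prefixes in $[0,Y]^k$ can be divided into $n^{O(\ell^2)}$ classes such that signatures in the same class are within $\eta$.

*Proof of Lemmas 2 and 3:* See Appendix C. ∎

### B. Proposed Algorithm

A node at depth $k$ is a prefix in $\mathcal X^k$. Its signature lists the partial sums of $\alpha$ and $\Lambda$, followed by (8) for each of $t_0,\dots,t_m$.

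**Algorithm 1.** Fix a polynomially small $\eta$. For each $\mu=\rho N+j\epsilon_0$ with integer $1\le j\le n^3$, perform the following steps.

1. *Initialization:* Retain the empty prefix.
2. For $k=1,\dots,K$:
   - *Branch:* Extend each retained node of depth $k-1$ by every element of $\mathcal X$.
   - *Prune:* Scan these children in any order. Discard a child if its signature is within $\eta$ of that of a child already retained. Otherwise, retain it.
3. *Recovery:* Compute $\bar{\mathbf W}$ from Proposition 1(a) at each retained leaf.

Return the recovered design with the smallest value of $\Phi$.

### C. Global Optimality of Proposed Algorithm

We say that a signature *controls* a function $f$ on $\mathcal X^K$ within $\varepsilon$ if the following holds. Whenever two prefixes of equal length have signatures within $\eta$, the values of $f$ differ by at most $\varepsilon/K$ on every common completion.

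**Lemma 4.** For every $x\in\mathcal X^K$, there is a retained leaf $\hat x$ such that $|f(\hat x)-f(x)|\le\varepsilon$ simultaneously for all $f$ controlled within $\varepsilon$.

*Proof:* Start from $x$. For $k=1,\dots,K$, replace its current prefix of length $k$ by a retained node with signature within $\eta$. Such a node exists because, by induction, the prefix is a child of a retained node. Each replacement changes $f$ by at most $\varepsilon/K$. ∎

**Theorem 1.** There is an absolute constant $c$ with the following property. If $\mathbf H$ has $n^{-c}$-cut rank at most $r$ in the given user order, Algorithm 1 returns a feasible design whose objective is within $\epsilon$ of the global optimum of (1). Its running time is bounded as follows.

| Channels | $\rho=0$ (SRM) | $\rho>0$ |
|---|---|---|
| Cut rank at most $r$ | $n^{O(r^2+1)}$ | $n^{O((r^2+1)\log^2n)}$ |
| LoS, with any directions and gains | $n^{O(\log^2n)}$ | $n^{O(\log^4n)}$ |

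*Proof:* See Appendix D. ∎

Theorem 1 also covers narrow scattering clusters. Suppose that the paths of user $k$ lie within $\pi w/N$ of $\theta_k$, and that their gain magnitudes have a polynomially bounded sum. At each cut, apply (4) to paths within $\pi w/N$ of the two endpoints, and Lemma 1 to the others. This gives cut rank $O(w+\ell^2)$, so the time is quasi-polynomial for polylogarithmic $w$.

## V. An Approximation Scheme for the Trace CRB

We have no analogue of Proposition 1(b) for the trace. Moreover, $\operatorname{Tr}\mathbf R^{-1}$ is unstable under low-rank changes, since one unilluminated direction makes it infinite. We therefore regularize it, separate the regularized term over angular sectors, and then remove the regularization.

Divide $[0,2\pi)$ into $N$ equal *cells*, each one beamwidth wide. The steering vectors $\mathbf f_1,\dots,\mathbf f_N$ at their centers form an orthonormal basis. Let $d\le\min\{K,N\}$ be the number of cells that contain a user. Write $\mathbf a_k=\mathbf a(\theta_k)$ and $\chi_k=\gamma_k/(1+\gamma_k)$.

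### A. Removing the Regularization

**Lemma 5.** For LoS channels, there is $L=O(\ell)$, with $L\ge1$, such that every design with $\operatorname{Tr}\mathbf R\le2$ satisfies
$$\log(1+\gamma_k)\le L\chi_k,\qquad \sum_k\chi_k\mathbf a_k\mathbf a_k^H\preceq L\mathbf I,\qquad \mathcal R(\mathbf W)\le L^2d.$$

For $\tau>0$, let $G(\mathbf W)=\operatorname{Tr}(\mathbf R+\tau\mathbf I)^{-1}$. Transmitting the extra covariance $\tau\mathbf I$ would turn $G$ into the true CRB term, but its interference can be severe at high SNR. The next lemma uses the existing data beams to cancel most of the added interference.

**Lemma 6.** For LoS channels, let $\operatorname{Tr}\mathbf R\le2$, $0<\xi<1$, and $G=G(\mathbf W)$. One can append explicit sensing beams to obtain a design $\mathbf W'$ with
$$\operatorname{Tr}\mathbf R'^{-1}\le(1+4\xi)G,\qquad \operatorname{Tr}\mathbf R'\le(1+2\xi)\operatorname{Tr}\mathbf R+2\tau^2G/\xi,$$
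$$\mathcal R(\mathbf W')\ge(1-3\xi)\mathcal R(\mathbf W)-8L^3\tau G/\xi^2.$$

*Proof of Lemmas 5 and 6:* See Appendix E. ∎

### B. Separating the Sensing Cost

For a multiplier $\nu>0$, define
$$\Psi(\mathbf M,\mathbf B)=\operatorname{Tr}(\mathbf M^{-1}\mathbf B)+\min_{\mathbf W}\big\{\operatorname{Tr}(\mathbf M\mathbf R)-2\operatorname{Re}\operatorname{Tr}(\mathbf C^H\mathbf W)+\nu G(\mathbf W)\big\}.$$

**Lemma 7.**

(a) The value $\Psi$ is the same for every $\mathbf C$ with $\mathbf C\mathbf C^H=\mathbf B$ and at least as many columns as rows. If $\|\mathbf M\|,\|\mathbf M^{-1}\|,\|\mathbf B\|,\nu,1/\tau$ stay polynomially bounded, changing $\mathbf M$ and $\mathbf B$ by at most $\delta\le1$ in norm changes $\Psi$ by at most $n^{O(1)}\sqrt\delta$.

(b) For direct sums, $\Psi(\bigoplus_j\mathbf M_j,\bigoplus_j\mathbf B_j)=\sum_j\Psi(\mathbf M_j,\mathbf B_j)$.

(c) For fixed $x$ and $\mu$, a perturbation of $\mathbf H$ of rank $q$, of any norm, changes $\Psi$ by at most $4q\nu/\tau$.

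*Proof:* See Appendix F. ∎

### C. Approximation Guarantee

The algorithm tracks the communication term by (8), and replaces $\Psi$ by a sum over sectors.

**Theorem 2.** For LoS channels and any $T\ge N^2$, one can compute in time $\exp((\epsilon^{-1}\log n)^{O(1)})$ a design with
$$\operatorname{Tr}\mathbf R\le1,\qquad \operatorname{Tr}\mathbf R^{-1}\le(1+\epsilon)T,\qquad \mathcal R(\mathbf W)\ge\mathcal R^*(T)-\epsilon d.$$

*Proof:* See Appendix G. ∎

**Corollary 1.** Consider LoS channels.

(a) Fix $s>0$, and suppose that $\|\mathbf h_k\|^2/N\ge s$ for every user. Then the rate guarantee in Theorem 2 can be replaced by $\mathcal R(\mathbf W)\ge(1-\epsilon)\mathcal R^*(T)$, with constants in the running time depending on $s$.

(b) Let $\rho>0$, and let $T_0$ be the value of $\operatorname{Tr}\mathbf R^{-1}$ at an optimum of (3). Then (3) can be solved within error $\epsilon d+3\epsilon\rho T_0$ in the time of Theorem 2, evaluated at $T=2(N^2+K\Gamma/\rho)$.

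*Proof:* For (a), transmit the beams $\mathbf f_j/\sqrt N$, and assign each occupied cell's beam to one of its users. This design has $\operatorname{Tr}\mathbf R^{-1}=N^2$. Since $|\mathbf a_k^H\mathbf f_j|\ge2/\pi$ inside cell $j$, each chosen user has rate at least $\chi_k\ge4s/(\pi^2(1+s))$. Thus $d=O_s(\mathcal R^*(T))$, and it suffices to rescale $\epsilon$.

For (b), comparison with an isotropic design gives $T_0\le N^2+K\Gamma/\rho$. Run the algorithm for $T=N^2(1+\epsilon)^j$, $j=0,1,\dots$, until this bound is reached, and keep the best design. One of these budgets lies in $[T_0,(1+\epsilon)T_0]$. ∎

## VI. Hardness with Two Paths per User

**Theorem 3.** Suppose that each channel may be a linear combination of two ULA steering vectors. Then solving (1) with $\rho=0$ within absolute error $\epsilon$ is NP-hard, even when $n$ is bounded by a polynomial in the input length.

*Proof:* See Appendix H. ∎

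By Theorem 1, the corresponding single-path problem is not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

## VII. Conclusion

In this paper, we have shown that low-rank coupling between angular sectors yields a provably safe pruning rule for beamforming on LoS ULA channels. It gives quasi-polynomial global algorithms for the sum rate and its combination with the log-determinant CRB. For the trace CRB, it gives a quasi-polynomial scheme that approximates both metrics. A second path per user already makes SRM strongly NP-hard. We have not determined whether the single-path problem is solvable in time polynomial in $n$, or whether the trace CRB admits absolute error $\epsilon$ in quasi-polynomial time.

## Appendix A: Proof of Lemma 1

Since $\|\mathbf a'\|\le N$, any $\varphi$ within $\delta/N$ of an endpoint of $I$ can be replaced by that endpoint. This uses two products. For the remaining points, put $z=e^{\mathrm i\theta}$ and $w=e^{\mathrm i\varphi}$, so that
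$$\mathbf a(\theta)^H\mathbf a(\varphi)=\frac{z-z^{1-N}w^N}{N}\cdot\frac1{z-w}.$$
The first factor is a sum of two products and has modulus at most $2/N$.

Group these points dyadically by distance from $I$, and split each group into a bounded number of arcs. This gives $O(\log(N/\delta))$ arcs, each with a center $w_0$ such that $|w-w_0|\le|z-w_0|/2$ for all $\theta\in I$. On each arc,
$$\frac1{z-w}=\sum_{j\ge0}\frac{(w-w_0)^j}{(z-w_0)^{j+1}},\qquad |z-w_0|\ge\frac{\delta}{2N}.$$
Keeping $j$ terms gives a total error of at most $2^{3-j}/\delta$. Hence $j=O(\log(1/\delta))$ suffices. Multiplying by the indicators of the arcs and summing proves the first claim.

For the second claim, take $I=[\theta_1,\theta_k]$. An entrywise error $\delta$ in the kernel gives a spectral error of at most $K\Gamma\delta$. ∎

## Appendix B: Proof of Proposition 1

Let $\beta_1,\dots,\beta_N$ be the eigenvalues of $\mathbf M^{-1}\mathbf B$. They lie in $[0,1+\Gamma]$, because $\mathbf B\preceq(1+\Gamma)\mathbf M$. By von Neumann's trace inequality, we may take $\mathbf M^{1/2}\mathbf W$ to have the singular vectors of $\mathbf M^{-1/2}\mathbf C$. The minimum in (7) therefore equals
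$$\rho\log\det\mathbf M+\sum_if(\beta_i),\qquad f(\beta)=\inf_{s>0}\{s^2-2s\sqrt\beta-2\rho\log s\}.$$
The optimal singular value is $s=(\sqrt\beta+\sqrt{\beta+4\rho})/2$.

For (a), let $p=\operatorname{Tr}\mathbf R>0$. Applying (5) to $\bar{\mathbf W}$, with $u_k\sqrt p$ in place of $u_k$, gives
$$-\mathcal R(\bar{\mathbf W})\le\alpha+(\Lambda-\mu)p+\operatorname{Tr}(\mathbf M\mathbf R)-2\operatorname{Re}\operatorname{Tr}(\mathbf C^H\mathbf W).$$
Also, $-\log\det(\mathbf R/p)\le-\log\det\mathbf R+N(p-1)$. Add $\rho$ times this inequality and use $\mu\ge\Lambda+\rho N$. If $p=0$, then $\rho=0$ and $F_\mu=\alpha\ge0=\Phi(\mathbf 0)$.

For (b), let $m_\rho$ be the measure on $(0,4\rho)$ with density $(2\pi)^{-1}\sqrt{(4\rho-y)/y}$. Its mass is $\rho$. The Stieltjes transform of the Marchenko–Pastur law gives
$$-f'(\beta)=\frac{s}{\sqrt\beta}=1+\frac{\sqrt{1+4\rho/\beta}-1}{2}=1+\int\frac{m_\rho(\mathrm dy)}{\beta+y}.$$
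Therefore
$$f(\beta)=f(0)-\beta-\int\log(1+\beta/y)\,m_\rho(\mathrm dy).$$
We make three approximations.

1. Replace $\beta$ by $t^{-1}\log(1+t\beta)$ with polynomially small $t$. The error is at most $t\beta^2/2$.
2. Discard the integral below a polynomially small $y_0$. Since $\log(1+z)\le4z^{1/4}$, the error is $O(\sqrt\rho\,(\beta y_0)^{1/4})$.
3. Split the remaining support into $O(\ell)$ dyadic intervals, and use the $j$-point Gauss rule for $m_\rho$ on each. On such an interval, $\log(y+\beta)-\log y$ is within $3^{-j}$ of its degree-$j$ Taylor polynomial at the midpoint. The rule has positive weights and is exact for that polynomial. The total error is thus at most $2\rho3^{-j}$.

With $j=O(\ell)$, the combined error is at most $\epsilon_0/N$ per eigenvalue. Finally, use $\sum_i\log(1+t\beta_i)=D_t-D_0$ and $\log\det\mathbf M=D_0+N\log\mu$. When $\rho=0$, only the first approximation is needed. ∎

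## Appendix C: Proofs of Lemmas 2 and 3

*Lemma 2.* Let $\mathbf Y_1$ and $\mathbf Y_2$ be the diagonal matrices of the prefix weights and the remaining weights. Then
$$D(y)=\log\det\mathbf A+\log\det(\mathbf I+\mathbf Y_2^{1/2}\mathbf J\mathbf Y_2^{1/2}).$$
Weyl's inequality gives $|D(y)-D(y')|\le\eta+KY\|\mathbf J-\mathbf J'\|$.

Put $\mathbf S=\mathbf H_{\le k}^H\mathbf H_{>k}$. By the Woodbury identity, $\mathbf J=\mathbf H_{>k}^H\mathbf H_{>k}-\mathbf S^H\mathbf Z\mathbf S$, where
$$\mathbf 0\preceq\mathbf Z=\mathbf Y_1^{1/2}(\mathbf I+\mathbf Y_1^{1/2}\mathbf H_{\le k}^H\mathbf H_{\le k}\mathbf Y_1^{1/2})^{-1}\mathbf Y_1^{1/2}\preceq Y\mathbf I.$$
Thus $\mathbf J-\mathbf J'=\mathbf S^H(\mathbf Z'-\mathbf Z)\mathbf S$. Since $\|\mathbf S\|\le K\Gamma$ and $\|\mathbf S(\mathbf I-\mathbf V_k\mathbf V_k^H)\|\le\delta$,
$$\|\mathbf J-\mathbf J'\|\le\|\mathbf V_k^H(\mathbf J-\mathbf J')\mathbf V_k\|+2\delta K\Gamma Y\le2K(\eta+\delta\Gamma Y).\qquad∎$$

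*Lemma 3.* Take $I=[\theta_1,\theta_k]$, and consider $\kappa(\varphi,\varphi')=\mathbf a(\varphi)^H\mathbf A^{-1}\mathbf a(\varphi')$ on $I'\times I'$. This kernel determines $\mathbf J$. It is bounded by one and is $N$-Lipschitz in each argument.

For the coordinate vectors $\mathbf e_i$ with $i\in\{1,N\}$, put
$$\phi_i(\varphi)=\frac{\mathbf e_i^H\mathbf A^{-1}\mathbf a(\varphi)}{(\mathbf e_i^H\mathbf A^{-1}\mathbf e_i)^{1/2}},\qquad |\phi_i|\le1.$$
By block inversion, $\kappa(\varphi,\varphi')-\overline{\phi_i(\varphi)}\phi_i(\varphi')$ is the kernel obtained by deleting coordinate $i$ from $\mathbf A$ and $\mathbf a$. Since $\mathbf A$ is Toeplitz, both deletions leave the same matrix. With $\zeta=e^{\mathrm i(\varphi'-\varphi)}$, this yields the Christoffel–Darboux identity [14]:
$$(1-\zeta)\kappa(\varphi,\varphi')=\overline{\phi_1(\varphi)}\phi_1(\varphi')-\zeta\,\overline{\phi_N(\varphi)}\phi_N(\varphi').\tag{9}$$

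Let $\Delta$ be polynomially small. We have $\mathbf A^{-1}=\mathbf I-\mathbf A^{-1}\sum_{j\le k}y_j\mathbf h_j\mathbf h_j^H$. Hence $\phi_i$ is a linear combination of $\mathbf e_i^H\mathbf a(\varphi)$ and the functions $\mathbf a(\theta_j)^H\mathbf a(\varphi)$, $j\le k$, with polynomially bounded coefficients.

By Lemma 1, $\phi_i$ is uniformly within $\Delta^2$ of a function space of dimension $O(\ell^2)$ that does not depend on $y$. The ball of radius two in that space has a $\Delta^2$-net of size $n^{O(\ell^2)}$. Classify the prefixes by net points approximating $\phi_1$ and $\phi_N$.

Within a class, (9) determines $\kappa$ to within $O(\Delta)$ at all pairs with circular distance at least $\Delta$. If $I'$ has length at least $4\Delta$, every other pair can be moved to such a pair by a displacement of at most $2\Delta$. If $I'$ is shorter, classify by a single rounded value of $\kappa$ instead. In either case, $\kappa$ is determined uniformly to within $O(N\Delta)$, and $\mathbf J$ to within $O(K\Gamma N\Delta)\le\eta$ in norm. Rounding $\log\det\mathbf A$ multiplies the number of classes by $n^{O(1)}$. ∎

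## Appendix D: Proof of Theorem 1

Let $\mathbf W^*$ be optimal. Increasing its scale cannot worsen either metric, so assume that it has unit power and $\mathbf h_k^H\mathbf w_k^*\ge0$. Choose $x^*\in\mathcal X^K$ with gap at most $\epsilon_0$ in (5). Since $\Lambda\le K(1+\Gamma)$, the algorithm considers a value $\mu$ with
$$\epsilon_0\le\mu-\rho N-\Lambda(x^*)\le2\epsilon_0.$$
Substituting $\mathbf W^*$ in (7) and using (6) gives $F_\mu(x^*)\le\Phi(\mathbf W^*)+3\epsilon_0$.

Because $\mu\ge n^{-2}$, all weights $y_k$ are polynomially bounded. So are the $\omega_j$. By Lemma 2, polynomially small $\eta$ and $\delta$ make the signature control both $\hat F_\mu$ and $\Lambda$ within $\epsilon_0$.

The leaf $\hat x$ from Lemma 4 therefore satisfies $\mu\ge\Lambda(\hat x)+\rho N$. By Proposition 1, its recovered design satisfies
$$\Phi(\bar{\mathbf W})\le F_\mu(\hat x)\le F_\mu(x^*)+3\epsilon_0\le\Phi(\mathbf W^*)+6\epsilon_0.$$
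This error is less than $\epsilon$.

Signatures have $O(m(r^2+1))$ polynomially bounded coordinates, and those retained at one depth are more than $\eta$ apart. Thus at most $n^{O(m(r^2+1))}$ nodes are retained at each depth. For LoS channels, Lemma 1 supplies the cut rank, and Lemma 3 reduces the count to $n^{O(m\ell^2)}$. The running time is polynomial in this count and $n$. Substituting the two values of $m$ proves the table. ∎

## Appendix E: Proofs of Lemmas 5 and 6

*Lemma 5.* The first bound follows from $\log(1+\gamma_k)\le\chi_k(1+\log(1+\gamma_k))$ and $\gamma_k\le2\Gamma$.

Next, we use an approximate form of the user-capacity bound in [15]. By (4), the channels in one cell lie within $1/(2K)$ of a space of dimension $O(\ell)$. The vectors $\mathbf W^H\mathbf h_k$ then lie within $1/K$ of such a space. Let $\boldsymbol\Pi$ be the orthogonal projection onto the latter. Taking coordinate $k$ gives
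$$|\mathbf h_k^H\mathbf w_k|\le\sqrt{\Pi_{kk}}\,\|\mathbf W^H\mathbf h_k\|+1/K.$$
Since $\chi_k=|\mathbf h_k^H\mathbf w_k|^2/(1+\|\mathbf W^H\mathbf h_k\|^2)$, we get $\chi_k\le2\Pi_{kk}+2/K^2$. The $\chi_k$ in each cell therefore sum to $O(\ell)$. This proves the third bound.

For the second bound, expand $\mathbf a(\theta)^H\mathbf z$ in a Taylor series at each cell center. Orthonormality of the $\mathbf f_j$ and Minkowski's inequality give a form of the large sieve inequality [16]:
$$\Big(\sum_j\sup_{\theta\in\text{cell }j}|\mathbf a(\theta)^H\mathbf z|^2\Big)^{1/2}\le\sum_{i\ge0}\frac{\pi^i}{i!}\|\mathbf z\|=e^\pi\|\mathbf z\|.$$
Combining this with the bound for each cell gives $\sum_k\chi_k|\mathbf a_k^H\mathbf z|^2\le O(\ell)\|\mathbf z\|^2$. ∎

*Lemma 6.* Put
$$\mathbf F=\sqrt\tau(\mathbf R+\tau\mathbf I)^{-1/2},\qquad e_k=\|\mathbf F\mathbf a_k\|^2,\qquad e_0=\frac{\xi^2}{8L},\qquad t=\sqrt{\tau/\xi}.$$
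Then $\|\mathbf F\|\le1$ and $\|\mathbf F\|_F^2=\tau G$. Call user $k$ *protected* if $e_k\le e_0$. By Lemma 5, the unprotected users have total rate at most
$$\frac L{e_0}\sum_k\chi_ke_k\le\frac{L^2\tau G}{e_0}=\frac{8L^3\tau G}{\xi^2}.$$

Write $P_k=\mathbf h_k^H\mathbf R\mathbf h_k$. The Cauchy–Schwarz inequality gives $\mathbf a_k^H\mathbf R\mathbf a_k+\tau\ge\tau/e_k$. Every protected user therefore satisfies
$$\|\mathbf h_k\|^2\le2e_0P_k/\tau.\tag{10}$$

Let $\mathcal S$ consist of the protected users with $\gamma_k\ge1$. Let $\mathbf Q$ have one row per column of $\mathbf W$. Row $k$ is $\mathbf h_k^H\mathbf F/(\mathbf h_k^H\mathbf w_k)$ for $k\in\mathcal S$, and all other rows are zero. On $\mathcal S$, we have $|\mathbf h_k^H\mathbf w_k|^2\ge P_k/2$ and $\chi_k\ge1/2$. Hence (10) and Lemma 5 give
$$\mathbf Q^H\mathbf Q\preceq\frac{4e_0}{\tau}\mathbf F\Big(\sum_{k\in\mathcal S}\mathbf a_k\mathbf a_k^H\Big)\mathbf F\preceq\frac{\xi^2}{\tau}\mathbf F^2.$$
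In particular, $\|\mathbf Q\|_F^2\le\xi^2G$ and $t^2\|\mathbf Q\|^2\le\xi$. Define
$$\mathbf X=t(\mathbf F-\mathbf W\mathbf Q),\qquad \mathbf W'=[\mathbf W,\mathbf X].$$

*Power.* We have $\|\mathbf X\|_F^2\le2\tau^2G/\xi+2\xi\operatorname{Tr}\mathbf R$.

*CRB.* The matrix
$$\begin{bmatrix}\mathbf W^H(\mathbf R+\tau\mathbf I)^{-1}+\mathbf Q\mathbf F\\ \mathbf F/t\end{bmatrix}$$
is a right inverse of $\mathbf W'$, and $\|\mathbf W^H(\mathbf R+\tau\mathbf I)^{-1}\|_F^2\le G$. The pseudoinverse has the smallest Frobenius norm among right inverses. Thus
$$\operatorname{Tr}\mathbf R'^{-1}\le(1+\xi)^2G+\xi G\le(1+4\xi)G.$$

*Rates.* For $k\in\mathcal S$, the contribution of $\mathbf w_k$ to $\mathbf h_k^H\mathbf W\mathbf Q$ cancels $\mathbf h_k^H\mathbf F$. Hence $\|\mathbf h_k^H\mathbf X\|^2\le t^2\|\mathbf Q\|^2I_k\le\xi I_k$.

For any other protected user, row $k$ of $\mathbf Q$ is zero and $P_k\le2(1+I_k)$. By (10),
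$$\|\mathbf h_k^H\mathbf X\|^2\le4e_0^2P_k/\xi+2\xi I_k\le3\xi(1+I_k).$$
Every protected SINR thus decreases by a factor of at most $1+3\xi$. By concavity, the same holds for its rate. Subtracting the rate of the unprotected users completes the proof. ∎

## Appendix F: Proof of Lemma 7

(a) Maximizing the linear term over all $\mathbf W$ with a given covariance gives
$$\Psi=\operatorname{Tr}(\mathbf M^{-1}\mathbf B)+\min_{\mathbf R\succeq0}\big\{\operatorname{Tr}(\mathbf M\mathbf R)-2\|\mathbf B^{1/2}\mathbf R^{1/2}\|_*+\nu\operatorname{Tr}(\mathbf R+\tau\mathbf I)^{-1}\big\}.$$
The nuclear norm is at most $\sqrt{\operatorname{Tr}\mathbf B\operatorname{Tr}\mathbf R}$. Comparison with $\mathbf R=\mathbf 0$ shows that every minimizer has polynomially bounded trace. The continuity claim follows from $\|\mathbf B^{1/2}-\mathbf B'^{1/2}\|\le\|\mathbf B-\mathbf B'\|^{1/2}$.

(b) Block-diagonal choices of $\mathbf C$ and $\mathbf W$ give one inequality. For the other, split $\mathbf C$ and $\mathbf W$ into row blocks. All terms except $G$ split exactly. The Schur complement formula gives $\operatorname{Tr}(\mathbf R+\tau\mathbf I)^{-1}\ge\sum_j\operatorname{Tr}(\mathbf R_{jj}+\tau\mathbf I)^{-1}$.

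(c) Completing the square gives
$$\Psi=\min_{\mathbf Z}\big\{\operatorname{Tr}(\mathbf Z^H\mathbf M\mathbf Z)+\nu G(\mathbf M^{-1}\mathbf C+\mathbf Z)\big\}.$$
Let primes refer to the perturbed channels. The quadratic forms of $\mathbf M$ and $\mathbf M'$ agree on $\ker(\mathbf H-\mathbf H')^H$, which has codimension $q$. Project the columns of a minimizer $\mathbf Z$ onto this space, orthogonally in the $\mathbf M$-inner product. The result $\mathbf Z'$ satisfies
$$\operatorname{Tr}(\mathbf Z'^H\mathbf M'\mathbf Z')\le\operatorname{Tr}(\mathbf Z^H\mathbf M\mathbf Z),\qquad \operatorname{rank}(\mathbf Z-\mathbf Z')\le q.$$
Also, $\operatorname{rank}(\mathbf M-\mathbf M')\le2q$ and $\operatorname{rank}(\mathbf C-\mathbf C')\le q$. The two arguments of $G$ therefore differ by rank at most $4q$.

The function $G$ sums $1/(s^2+\tau)$ over the singular values $s$. This summand is monotone and lies in $(0,1/\tau]$, so interlacing bounds the change in $G$ by $4q/\tau$. Exchanging the two channels proves the reverse inequality. ∎

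## Appendix G: Proof of Theorem 2

Set
$$\xi=\frac{\epsilon}{40L^2},\qquad \tau=\frac{\xi^3d}{L^3T},\qquad J=\lceil10L^2/\xi^2\rceil,\qquad U=J\xi d.$$
Let each of $\mu$ and $\nu T$ range over $\{\xi d,2\xi d,\dots,U\}$. All these parameters and their reciprocals are polynomially bounded. By (6),
$$\mathcal L(x;\mu,\nu):=\inf_{\mathbf W}\{\mathcal E(\mathbf W;x)+\mu\operatorname{Tr}\mathbf R+\nu G(\mathbf W)\}=\alpha+\Lambda-\operatorname{Tr}(\mathbf M^{-1}\mathbf B)+\Psi.$$

*Step 1: Sectors.* Let $r=O(\ell^2)$ be the rank in Lemma 1 at polynomially small error, and put $b=\lceil16rJL^3/\xi^3\rceil$. Group consecutive cells into $\lceil d/b\rceil$ sectors, each with at most $b$ occupied cells. Let $\boldsymbol\Pi_j$ project onto the span of the $\mathbf f_i$ in sector $j$.

For a user in sector $j$, put $\mathbf h_k'=g_k\boldsymbol\Pi_j\hat{\mathbf a}(\theta_k)$. Here $\hat{\mathbf a}$ is the Taylor polynomial of the user's cell, of degree $O(\ell)$. The vectors $\mathbf h_k'$ of sector $j$ span a space $\mathcal V_j$ of dimension $O(b\ell)$, and these spaces are mutually orthogonal.

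By Lemma 1, the columns $(\mathbf I-\boldsymbol\Pi_j)\mathbf h_k$ of sector $j$ form a matrix within polynomially small distance of rank $r$. They vanish if there is only one sector. Together with (4), this shows that $\mathbf H-\mathbf H'$ is within polynomially small distance of a matrix of rank $q\le2rd/b$. For every grid value of $\nu$,
$$\frac{4q\nu}{\tau}\le\frac{8rd}{b}\cdot\frac{JL^3}{\xi^2}\le\frac{\xi d}{2}.$$

Define $\hat{\mathcal L}$ by making two replacements in $\mathcal L$. Evaluate $\Psi$ on $\mathbf H'$. Replace $\operatorname{Tr}(\mathbf M^{-1}\mathbf B)$ by $(D_t-D_0)/t$, still on $\mathbf H$, with polynomially small $t$. Lemma 7(a),(c) and the first approximation in Appendix B give $|\hat{\mathcal L}-\mathcal L|\le\xi d$. By Lemma 7(b), the new sensing term is a constant plus a sum of terms $\Psi_j$, one for each $\mathcal V_j$.

*Step 2: Search.* Run the branch-and-prune steps of Algorithm 1 once, with a signature containing:

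- the partial sum of $\alpha+\Lambda$;
- the signatures (8) for $D_0$ and $D_t$, for every grid value of $\mu$;
- the sum of $\Psi_j$ over completed sectors, for every grid pair $(\mu,\nu)$;
- the partial sums of $\lambda_k\mathbf h_k'\mathbf h_k'^H$ and $v_k\lambda_k\mathbf h_k'\mathbf h_k'^H$ in the current sector, in an orthonormal basis of its space $\mathcal V_j$.

Each $\Psi_j$ is the value of a convex program. The signature has $(\ell/\epsilon)^{O(1)}$ polynomially bounded coordinates, which gives the stated running time.

By Lemmas 2 and 7(a), a polynomially small $\eta$ makes the signature control $\hat{\mathcal L}(\cdot;\mu,\nu)$ within $\xi d$ for every grid pair. Lemma 4 therefore assigns to each $x$ a leaf whose values of $\mathcal L$ all differ from those of $x$ by at most $3\xi d$.

*Step 3: Recovery.* Take an optimizer of (2), and choose $x^*$ with gap at most $\xi d$ in (5). This design has $G\le T$, so its assigned leaf $\hat x$ satisfies
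$$\mathcal L(\hat x;\mu,\nu)-\mu-\nu T\le-\mathcal R^*(T)+4\xi d$$
on the grid. Since $\mathcal L$ is nondecreasing in both multipliers, rounding upward extends the bound to $[0,U]\times[0,U/T]$, with $6\xi d$ in place of $4\xi d$.

Now use the variables $(\mathbf w_1,\dots,\mathbf w_K,\mathbf R)$ on the convex set $\mathbf R\succeq\sum_k\mathbf w_k\mathbf w_k^H$. In these variables, $\mathcal E$ is affine and $G$ is convex. The Lagrangian is continuous and is affine on the compact multiplier box, so the infimum and maximum can be exchanged [17]. Writing $z_+=\max\{z,0\}$, we obtain
$$\inf_{\mathbf W}\big\{\mathcal E(\mathbf W;\hat x)+UV(\mathbf W)\big\}\le-\mathcal R^*(T)+6\xi d,$$
where $V=(\operatorname{Tr}\mathbf R-1)_++(G/T-1)_+$.

Any design within $\xi d$ of this bound satisfies, by (5),
$$-\mathcal R(\mathbf W)+UV\le-\mathcal R^*(T)+7\xi d.\tag{11}$$
Reducing the power by a factor $p\ge1$ reduces each rate by a factor of at most $p$. Lemma 5 thus gives $\mathcal R(\mathbf W)\le L^2d(1+V)$ for every design. Substitution in (11) yields
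$$V\le\frac{(L^2+7\xi)d}{U-L^2d}\le\xi.$$
We may therefore impose $\operatorname{Tr}\mathbf R\le2$ in the convex program. Solve it to accuracy $\xi d$ at every leaf, and keep the solution with the smallest value. This design satisfies (11), and hence
$$\operatorname{Tr}\mathbf R\le1+\xi,\qquad G\le(1+\xi)T,\qquad \mathcal R(\mathbf W)\ge\mathcal R^*(T)-7\xi d.$$

*Step 4: Removing the regularization.* Apply Lemma 6. Since $T\ge d^2$, we have $\tau^2T\le\xi^6$, so the new power is at most $1+9\xi$. Divide the design by $\sqrt{1+9\xi}$. Its power is then at most one, and its CRB term is at most
$$(1+9\xi)(1+4\xi)(1+\xi)T\le(1+\epsilon)T.$$
Its sum rate is at least
$$\mathcal R^*(T)-7\xi d-12\xi L^2d-16\xi d\ge\mathcal R^*(T)-\epsilon d.\qquad∎$$

## Appendix H: Proof of Theorem 3

Let $s_1,\dots,s_m$ be positive integers written in unary, with sum $S$. Deciding whether they can be divided into $b\le m$ groups of equal sum is NP-complete, since this problem contains 3-Partition [18]. Let $Z$ be the minimum, over all assignments to $b$ groups, of the sum of the squared group totals. An equal division exists exactly when $Z=S^2/b$.

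Take $N=m+b$ and $\sigma=1/(4mS^2)$. For each $(i,j)\in[m]\times[b]$, create a user with channel $\sqrt\Gamma\,\mathbf q_{ij}$, where
$$\mathbf q_{ij}=\sqrt{1-\sigma s_i}\,\mathbf f_i+\sqrt{\sigma s_i}\,\mathbf f_{m+j}.$$
These are unit vectors with two paths each.

Sensing beams cannot increase the sum rate. By uplink–downlink duality [19], the downlink achieves the same SINR vectors as the uplink with linear receivers and the same total power. The optimal sum rate is therefore
$$\max_{p\ge0,\ \sum p_k=1}\ \sum_k\log\Big(1+\Gamma p_k\mathbf q_k^H\Big(\mathbf I+\Gamma\sum_{k'\ne k}p_{k'}\mathbf q_{k'}\mathbf q_{k'}^H\Big)^{-1}\mathbf q_k\Big).$$
For $\Gamma\le1/2$, this equals $\Gamma-\Gamma^2\min_pQ(p)+O(\Gamma^3)$, with an absolute implied constant, where
$$Q(p)=\tfrac12\sum_kp_k^2+\sum_{k\ne k'}p_kp_{k'}|\mathbf q_k^H\mathbf q_{k'}|^2.$$
Sums over distinct indices run over ordered pairs. With $z_i=\sum_jp_{ij}$,
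$$Q=\tfrac12\|z\|^2+\sum_i\big((1-\sigma s_i)^2-\tfrac12\big)\sum_{j\ne j'}p_{ij}p_{ij'}+\sigma^2\sum_j\sum_{i\ne i'}s_is_{i'}p_{ij}p_{i'j}.$$

Each row's contribution to the middle term is nonnegative, and vanishes if the row has only one nonzero entry. The last term is affine in each row. We can therefore concentrate each row on one group, preserving $z$, without increasing $Q$.

For the resulting assignment, $Q=\frac12\|z\|^2+\sigma^2z^\top\mathbf Az$. Here $A_{ii'}=s_is_{i'}$ for distinct items in the same group, and all other entries are zero. In particular, $\|\mathbf A\|\le S^2$.

Moving $z$ a distance $t$ from the uniform vector increases the first term by $t^2/2$. It decreases the second by at most $2\sigma^2S^2t$. The net decrease is at most $2\sigma^4S^4=\sigma^2/(8m^2)$. Consequently,
$$\Big|\min_pQ-\frac1{2m}-\frac{\sigma^2}{m^2}\Big(Z-\sum_is_i^2\Big)\Big|\le\frac{\sigma^2}{8m^2}.$$

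Choose $\Gamma=c\sigma^2/m^2$ for a sufficiently small absolute constant $c$, and $\epsilon=\Gamma^2\sigma^2/(8m^2)$. An $\epsilon$-optimal sum rate then determines $Z$ to within $3/8$, and hence exactly. The parameter $n$ is polynomial in $S$. The path gains may be rounded to polynomially small error, because the sum rate has polynomially bounded derivatives in the channels. ∎
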